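# Sharp conditions for asymptotic elimination in random expansions of trees with bounded height

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let trees of bounded height be expanded by random relations according to a probabilistic graphical model. The model and the queries are written in the many-valued logic $PLA^*$, with continuous aggregation functions conditioned on positive closure types. Koponen and Tousinejad proved asymptotic elimination of aggregation functions, and a convergence law, for trees that have polynomial size, branch superlogarithmically and are highly homogeneous. We replace these hypotheses by a combinatorial condition that is necessary and sufficient for elimination. The condition has one form when all random relations are unary and a strictly stronger form otherwise. If the least number of children of a nonleaf tends to infinity, it is also necessary for the convergence law. For aggregation functions that tolerate a vanishing proportion of outliers, such as the average, we characterize elimination at each individual tuple by a third, weaker condition. It yields a convergence law with no bound on the size of the trees in terms of their branching.

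## 1. Introduction

The zero-one law of Glebskii et al. [4] and Fagin [3] can be proved by showing that, in a large random structure, quantifiers can almost surely be eliminated. This is attractive for probabilistic inference, since the cost of evaluating the simplified query does not grow with the domain. When part of the structure is given in advance, one would like to know exactly which background structures permit such a simplification. We answer this question for trees of bounded height, in the framework of Koponen and Tousinejad [10].

Think of a tree whose levels represent districts, schools and pupils, with random properties attached to all three. An average over pupils weights each district by its number of pupils. An average over pairs of schoolmates weights it by its number of such pairs. If a few districts carry much of the weight, then their random properties remain visible in the average. We show that, when all leaves are on one level, this is the only obstacle to elimination, and we determine what "a few" means.

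Let $\mathbf T=(\mathcal T_n:n\in\mathbb N^+)$ be trees of bounded height, expanded at random by a $PLA^*$-network. The main theorem of [10] concerns networks and formulas whose aggregations are continuous and conditioned on positive closure types. We call these *tame*; Remark 5.8 records our conventions. The theorem says that every tame formula is asymptotically equivalent to a *closure-basic* formula, which inspects only its arguments and their ancestors, and that a convergence law follows. It assumes that the trees have polynomial size and that every nonroot vertex has superlogarithmically many siblings with nearly the same subtree counts. The permitted error is additive, and so small that these siblings must have exactly the same number of children (Proposition 8.4).

For a vertex $v$ and a finite tree $\mathcal S$, weight each child of $v$ by the number of subtrees isomorphic to $\mathcal S$ that are rooted in it. Let $w_n(v,\mathcal S,\varepsilon)$ be the least number of children that together carry a proportion $\varepsilon$ of the weight. Consider the following conditions, each required for all $\mathcal S$ and $\varepsilon$:
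$$
(\mathrm D_0)\ \ \min_v w_n\to\infty,\qquad
(\mathrm D_1)\ \ \sum_v 2^{-w_n}\to0,\qquad
(\mathrm D_2)\ \ \frac{\min_v w_n}{\ln|T_n|}\to\infty .
$$
Each also requires that eventually all leaves lie on one fixed level. Assuming that there is at least one random relation, we prove the following.

1. Elimination holds for all tame networks and formulas if and only if $(\mathrm D_1)$ holds, when all random relations are unary, and if and only if $(\mathrm D_2)$ holds otherwise (Theorem 8.1).
2. If the least number of children of a nonleaf tends to infinity, the same condition is equivalent to the convergence law for all tame networks and formulas (Theorem 8.1).
3. For *robust* networks and formulas, whose aggregation functions tolerate a vanishing proportion of outliers, elimination at each individual tuple is equivalent to $(\mathrm D_0)$. This condition implies the convergence law for them (Theorem 8.2).

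The characterizations of elimination hold separately for every bound on the rank of aggregations. The case of rank 1 shows that two corollaries in [10] need an additional growth hypothesis, and identifies that hypothesis (Remark 8.7).

**Related work.** The closest work is [10], from which the setting and the notion of closure type are taken. It gives sufficient conditions and examples of failure. Random expansions go back to Lynch [13], and Koponen [8] treats base structures of bounded degree. Without a base structure, convergence for graphical models was studied by Jaeger [6] and by Koponen and Weitkämper [11]. More recent results on real-valued logics concern random graphs [1, 2] and continuous structures [9]. None of these characterizes the trees considered here.

The passage from "balance" of types to elimination follows the strategy of [10, 11, 12]. Our proof of balance is different: one moment estimate replaces the induction on rank and the partition into similar siblings. That estimate adapts a familiar technique, see Janson, Oleszkiewicz and Ruciński [7] and Impagliazzo and Kabanets [5]. The lower bounds use the idea that a weighted sum of fair bits can be made to deviate by fixing the bits of largest weight, as in Montgomery-Smith [14].

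**Organization.** Sections 2–4 introduce widths, the logic and closure types. Section 5 defines the conditions on $\mathbf T$ and the distributions. Section 6 proves sufficiency and Section 7 necessity. Section 8 collects the main results and compares them with [10].

## 2. Preliminaries

A structure $\mathcal A$ has domain $A$, and $\mathbf 1[\cdot]$ denotes an indicator. We fix $\Delta\in\mathbb N^+$, the signature $\tau=\{E\}$ with $E$ binary, and a finite relational signature $\sigma\supsetneq\tau$ with positive arities. Put $\kappa=1$ if all symbols in $\sigma\setminus\tau$ are unary, and $\kappa=2$ otherwise. Throughout, $r\in\mathbb N^+\cup\{\infty\}$.

**Definition 2.1.** Let $\mu$ be a probability measure on a finite set and let $0<\varepsilon\le1$. The *width* $w(\mu,\varepsilon)$ is the least size of a set $H$ with $\mu(H)\ge\varepsilon$.

**Lemma 2.2.** *Let $\mu$ be a probability measure on $d$ points with largest atom $m$.*

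(i) *We have $\varepsilon/m\le w(\mu,\varepsilon)\le\lceil\varepsilon d\rceil$, and $w(\mu,\varepsilon)\ge2$ if and only if $m<\varepsilon$.*

(ii) *For $k\in\mathbb N^+$, $w(\mu,\varepsilon/k)\le\lceil w(\mu,\varepsilon)/k\rceil$.*

**Proof.** The $\lceil\varepsilon d\rceil$ heaviest points have measure at least $\varepsilon$, and the rest of (i) is immediate. For (ii), split an optimal set into $k$ parts of nearly equal size and take the heaviest part. ∎

We also use that conditioning on an event of probability at least $1-\rho>0$ changes any probability by at most $\rho$.

## 3. The logic and continuity of aggregation functions

An $m$-ary *aggregation function* maps $m$ nonempty finite sequences from $[0,1]$ to a number in $[0,1]$, and is invariant under reordering each sequence. The arithmetic mean is denoted $\mathrm{am}$.

**Definition 3.1.** The formulas of $PLA^*(\sigma)$ take values in $[0,1]$. They are generated from constants in $[0,1]$ and first-order atomic formulas by continuous connectives $[0,1]^k\to[0,1]$ and by *aggregations*
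$$
F\big(\varphi_1(\bar x,\bar y),\dots,\varphi_m(\bar x,\bar y):\bar y:\chi_1(\bar x,\bar y),\dots,\chi_m(\bar x,\bar y)\big),\tag{3.1}
$$
which bind the nonempty tuple $\bar y$. We write $\mathcal A(\varphi(\bar a))$ for the value in a finite structure $\mathcal A$, and $\mathcal A\models\varphi(\bar a)$ if this value is 1. Let $\chi(\bar a,\mathcal A)=\{\bar b:\mathcal A\models\chi(\bar a,\bar b)\}$. The value of (3.1) at $\bar a$ is $F(\bar p_1,\dots,\bar p_m)$, where
$$\bar p_i=\big(\mathcal A(\varphi_i(\bar a,\bar b)):\bar b\in\chi_i(\bar a,\mathcal A)\big).$$
The value is 0 if some $\chi_i(\bar a,\mathcal A)$ is empty.

First-order quantifiers are expressed by max and min conditioned on $\top$, the constant 1.

**Definition 3.2.** Let $I\subseteq\{1,\dots,m\}$. An *$I$-test* is a sequence $(\bar p_{1,k},\dots,\bar p_{m,k})$, $k\in\mathbb N$, such that:

- $\bar p_{i,k}$ has length 1 for $i\in I$, and length tending to infinity for $i\notin I$;
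- the empirical distribution of $\bar p_{i,k}$ converges weakly to a finitely supported measure $\lambda_i$.

The test is *clustered* if there are finite sets $C_i$ such that the largest distance from an entry of $\bar p_{i,k}$ to $C_i$ tends to 0. It is *strictly clustered* if $C_i$ can be taken to be the support of $\lambda_i$.

An aggregation function $F$ is *$I$-robust* if its values converge along every $I$-test. It is *$I$-continuous* if they converge along every clustered $I$-test, and *$I$-admissible* if they converge along every strictly clustered one.

Interleaving two tests shows that the limit depends only on the measures. We denote it by $F_I(\lambda_1,\dots,\lambda_m)$. Any finitely supported probability measures, with $\lambda_i$ a point mass for $i\in I$, are the limits of some strictly clustered test.

By passing to subsequences with increasing lengths, one sees that $\emptyset$-continuity and $\emptyset$-admissibility are the continuity and admissibility of [10, Definition 4.5]. Every weakly continuous function of the empirical distributions, such as am, is $I$-robust for all $I$. So is $\bar p\mapsto|\bar p|^{-\beta}$ for $\beta>0$. The functions max and min are $\emptyset$-admissible and $\{1\}$-robust.

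## 4. Trees and closure types

A *tree* is a finite rooted tree of height at most $\Delta$, where $E(a,b)$ means that $b$ is a child of $a$. The root is on level 0. The *closure* $\mathrm{cl}(\bar a)$ consists of the root, the entries of $\bar a$ and their ancestors. A set is *closed* if it equals its closure.

A *copy* of a tree $\mathcal S$ *at* a vertex $c$ is an injective $E$-preserving map on $\mathcal S$ that sends the root to $c$. Let $\mathsf N(c,\mathcal S)$ be the number of subtrees rooted in $c$ and isomorphic to $\mathcal S$. Then there are $|\mathrm{Aut}(\mathcal S)|\,\mathsf N(c,\mathcal S)$ copies at $c$.

An *embedding* is a copy at the root. It is an isomorphism onto a closed set. An embedding between expansions of trees is a *$\sigma'$-embedding* if it also preserves the relations in $\sigma'$ and their negations.

**Definition 4.1.** Let $\tau\subseteq\sigma'\subseteq\sigma$.

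(i) The *complete closure type* of $\bar a$ over $\sigma'$ is the isomorphism type of the $\sigma'$-structure induced on $\mathrm{cl}(\bar a)$, with $\bar a$ distinguished. Its *height* is that of this structure.

(ii) A *closure type* $\chi$ over $\sigma'$ consists of a complete closure type $\chi_\tau$ over $\tau$ and a consistent set of $(\sigma'\setminus\tau)$-literals about elements of the closure.

(iii) For $\chi(\bar x,\bar y)$, the restriction $\chi{\restriction}\bar x$ retains the information about $\mathrm{cl}(\bar x)$. The *rank* of $\chi$ is $|\mathrm{cl}(\bar x\bar y)\setminus\mathrm{cl}(\bar x)|$.

(iv) A *closure-basic formula* over $\sigma'$ has the form $\bigwedge_i(q_i(\bar x)\to c_i)$, where the $q_i$ are complete closure types over $\sigma'$ and $c_i\in[0,1]$. Here $\wedge$ is minimum and $a\to b$ is $\min(1,1-a+b)$.

Closure types are first-order definable, and we identify them with formulas. There are finitely many in given variables. Thus closure-basic formulas express exactly the $[0,1]$-valued functions of the complete closure type.

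## 5. The base sequence, its expansions, and probabilities

Let $\mathbf T=(\mathcal T_n:n\in\mathbb N^+)$ be any sequence of trees with heights between 1 and $\Delta$. Let $\delta_n$ be the least number of children of a nonleaf of $\mathcal T_n$.

**Definition 5.1.** For $v\in T_n$ and a tree $\mathcal S$, define a measure on the children of $v$ by
$$
\mu_{v,\mathcal S}(c)=\frac{\mathsf N(c,\mathcal S)}{\sum_{c'\text{ child of }v}\mathsf N(c',\mathcal S)},
$$
and put $w_n(v,\mathcal S,\varepsilon)=w(\mu_{v,\mathcal S},\varepsilon)$. If the denominator is 0, the measure is undefined and $w_n(v,\mathcal S,\varepsilon)=\infty$. Let $m_n(\mathcal S)$ be the largest atom of any $\mu_{v,\mathcal S}$ with $v\in T_n$, or 0 if none is defined.

For $i=0,1,2$, condition $(\mathrm D_i^r)$ has two parts. First, there is $h$ such that, for all large $n$, every leaf of $\mathcal T_n$ is on level $h$. Second, for every tree $\mathcal S$ with $|S|\le r$ and every $\varepsilon\in(0,1]$:

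- for $(\mathrm D_0^r)$: $\ \min_{v\in T_n}w_n(v,\mathcal S,\varepsilon)\to\infty$;
- for $(\mathrm D_1^r)$: $\ \sum_{v\in T_n}2^{-w_n(v,\mathcal S,\varepsilon)}\to0$;
- for $(\mathrm D_2^r)$: $\ \min_{v\in T_n}w_n(v,\mathcal S,\varepsilon)/\ln|T_n|\to\infty$.

The conditions in the introduction are those with $r=\infty$.

**Lemma 5.2.** (i) *$(\mathrm D_2^r)\Rightarrow(\mathrm D_1^r)\Rightarrow(\mathrm D_0^r)\Rightarrow\delta_n\to\infty$.*

(ii) *The second part of $(\mathrm D_0^r)$ holds if and only if $m_n(\mathcal S)\to0$ whenever $|S|\le r$.*

(iii) *Under $(\mathrm D_1^r)$, $\sum_v e^{-c\,w_n(v,\mathcal S,\varepsilon)}\to0$ for all $c>0$, $|S|\le r$ and $\varepsilon\in(0,1]$.*

**Proof.** The first two implications are immediate. For the third, let $\mathcal S$ be a single vertex. Part (ii) follows from Lemma 2.2(i). For (iii), choose $k$ with $ck\ge\ln2$. Lemma 2.2(ii) gives $e^{-c\,w_n(v,\mathcal S,\varepsilon)}\le2^{1-w_n(v,\mathcal S,\varepsilon/k)}$. ∎

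**Definition 5.3.** A *network* $\mathbb G$ is a directed acyclic graph on $\sigma\setminus\tau$, together with a formula $\theta_R(\bar x)\in PLA^*(\mathrm{par}(R)\cup\tau)$ for each vertex $R$. Here $\mathrm{par}(R)$ is the set of parents of $R$, and $|\bar x|$ is the arity of $R$.

Let $\mathbf W_n$ be the set of expansions of $\mathcal T_n$ to $\sigma$. The distribution $\mathbb P_n$ on $\mathbf W_n$ is obtained by generating the relations with parents before children. Given the earlier relations, the statements $R(\bar a)$ hold independently, with probabilities $\mathcal A(\theta_R(\bar a))$. The *fair network* has $\theta_R=1/2$ for all $R$.

When the random structure $\mathcal A$ is understood, we abbreviate $\mathcal A(\varphi(\bar a))$ to $\varphi(\bar a)$.

**Definition 5.4.** Consider a family of nonnegative random variables $Z_n(\bar a)$, where $\bar a\in T_n^k$ and $k$ is fixed. It is *uniformly null* if $\mathbb E\max_{\bar a}Z_n(\bar a)\to0$, and *pointwise null* if $\max_{\bar a}\mathbb EZ_n(\bar a)\to0$. A family defined only on some tuples is extended by 0.

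**Lemma 5.5.** *The following hold for either meaning of "null".*

(i) *Finite nonnegative linear combinations of null families are null.*

(ii) *If $Z$ is null, then so is the family whose value at $\bar a$ is the average of $Z_n$ over a nonrandom set of tuples depending on $n$ and $\bar a$. For uniformly null families, the average may be replaced by the maximum.*

(iii) *If for every $\varepsilon>0$ there is a null $Z'$ with $Z_n\le\varepsilon+Z'_n$ for all large $n$, then $Z$ is null.*

**Proof.** Use linearity and monotonicity of expectation, and that an average is at most a maximum. ∎

**Definition 5.6.** Formulas $\varphi(\bar x)$ and $\psi(\bar x)$ are *asymptotically equivalent* if $|\varphi(\bar a)-\psi(\bar a)|$ is uniformly null. Equivalently, its maximum over $\bar a$ tends to 0 in probability. They are *pointwise equivalent* if this family is pointwise null.

A formula $\varphi(\bar x)$ *satisfies the convergence law* if the following holds for every closure type $p(\bar x)$ over $\tau$. There are distinct $c_1,\dots,c_k\in[0,1]$ and $\alpha_1,\dots,\alpha_k\ge0$ with sum 1 such that, for all sufficiently small $\varepsilon>0$ and all $i$,
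$$\mathbb P_n\big(|\varphi(\bar a)-c_i|\le\varepsilon\big)\to\alpha_i$$
uniformly over the tuples $\bar a$ with $\mathcal T_n\models p(\bar a)$.

**Definition 5.7.** Fix $\mathbf T$ and $\mathbb G$. A closure type $\chi(\bar x,\bar y)$ is *uniformly positive*, respectively *pointwise positive*, if for some $\alpha>0$ the family
$$
\mathbf 1\big[\mathcal A\models(\chi{\restriction}\bar x)(\bar a)\ \text{ and }\ |\chi(\bar a,\mathcal A)|<\alpha|\chi_\tau(\bar a,\mathcal T_n)|\big]\tag{5.1}
$$
is uniformly null, respectively pointwise null.

Consider formulas generated from constants, atomic formulas and closure types by continuous connectives and by aggregations (3.1) in which every $\chi_i(\bar x,\bar y)$ is a closure type of rank at most $r$. For each such aggregation let $I=\{i:\chi_i\text{ has rank }0\}$. A formula of this kind is

- *$r$-tame* if in each aggregation the $\chi_i$ are uniformly positive and $F$ is $I$-continuous;
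- *$r$-robust* if in each aggregation the $\chi_i$ are pointwise positive and $F$ is $I$-robust;
- *$r$-averaging* if each aggregation uses am and a closure type over $\tau$.

The network is *$r$-tame*, or *$r$-robust*, if all its formulas $\theta_R$ are.

Closure types over $\tau$ are always positive in both senses. Hence $r$-averaging formulas are both $r$-tame and $r$-robust, and so is the fair network.

**Remark 5.8.** Positivity in [10, Definition 7.22] requires the following for each complete type $q(\bar x)$ compatible with $\chi$: the proportion of $\chi(\bar a,\mathcal A)$ in $\chi_\tau(\bar a,\mathcal T_n)$ tends in probability to some $\alpha_q>0$, simultaneously for all $\bar a$ satisfying $q$. This implies uniform positivity, with $\alpha=\min_q\alpha_q/2$. So the networks and formulas of [10, Theorem 8.1] are $\infty$-tame.

We read that theorem with three conventions that it also needs.

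- Closure types may identify variables, so that tuples with repetitions have a type.
- The $\varepsilon$ in the convergence law is small, so that the intervals around the $c_i$ are disjoint.
- Continuity also covers inputs of length 1 where these occur, which is the role of $I$. Otherwise an aggregation of rank 0 could act as a discontinuous connective.

## 6. Equidistribution, balance, and asymptotic elimination

We treat two cases at once.

**Assumption 6.1.** One of the following holds.

- *Uniform case.* $\mathbf T$ satisfies $(\mathrm D_\kappa^r)$ and $\mathbb G$ is $r$-tame. "Null" means uniformly null, and "allowed" means $r$-tame.
- *Pointwise case.* $\mathbf T$ satisfies $(\mathrm D_0^r)$ and $\mathbb G$ is $r$-robust. "Null" means pointwise null, and "allowed" means $r$-robust.

We write $\varphi\approx\psi$ if $|\varphi-\psi|$ is null. Throughout this section $n$ is large and $h$ is the level of the leaves.

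List $\sigma\setminus\tau$ as $R_1,\dots,R_s$, with parents before children. Let $\nu_i$ be the arity of $R_i$, and put $\theta_i=\theta_{R_i}$ and $\sigma_i=\tau\cup\{R_1,\dots,R_i\}$. Take independent *labels* $U(i,\bar a)$, uniform on $[0,1)$, for $i\le s$ and $\bar a\in T_n^{\nu_i}$. Define $\mathcal A$ recursively by
$$
\mathcal A\models R_i(\bar a)\iff U(i,\bar a)<\theta_i(\bar a).\tag{6.1}
$$
Then $\mathcal A$ has distribution $\mathbb P_n$.

### 6.1. Equidistribution of labels

Fix a tree $\mathcal Q$ of height at most $h$ and a closed set $P\subseteq Q$ with $1\le|Q\setminus P|\le r$. For an embedding $f:P\to T_n$, let $X(f)$ be the set of embeddings of $\mathcal Q$ that extend $f$. Extending one vertex at a time shows that
$$|X(f)|\ge\delta_n-|Q|.\tag{6.2}$$

Let $u_1,\dots,u_k$ be the vertices of $Q\setminus P$ whose parents lie in $P$. Let $\mathcal S_j$ be the subtree formed by $u_j$ and its descendants, and let $v_j$ be the image under $f$ of the parent of $u_j$. We call $g(u_1),\dots,g(u_k)$ the *top vertices* of $g\in X(f)$. Let $X_j(v)$ be the set of copies of $\mathcal S_j$ at children of $v$. Put $\rho_n=|Q|^2\max_jm_n(\mathcal S_j)$, so that $\rho_n\to0$.

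**Lemma 6.2.** *Restriction to the $\mathcal S_j$ identifies $X(f)$ with a subset of $\prod_jX_j(v_j)$ of relative size at least $1-\rho_n$. If $\rho_n\le1/2$ and $g$ is uniform in $X(f)$, then $\Pr(g(u_j)\in C)\le2\mu_{v_j,\mathcal S_j}(C)$ for every set $C$ of children of $v_j$.*

**Proof.** Choose $g_j\in X_j(v_j)$ independently and uniformly. Then $c_j=g_j(u_j)$ has distribution $\mu_{v_j,\mathcal S_j}$.

The maps $f,g_1,\dots,g_k$ combine to an embedding exactly when the $c_j$ are distinct and lie outside $f(P)$. Indeed, all ancestors of each $c_j$ lie in the closed set $f(P)$. So in that case the full subtrees at the $c_j$ are disjoint from each other and from $f(P)$.

Given $c_1,\dots,c_{j-1}$, the probability that $c_j\in f(P)\cup\{c_1,\dots,c_{j-1}\}$ is at most $|Q|m_n(\mathcal S_j)$. This proves the first statement, and the second follows by conditioning. ∎

A *slot* is a pair $(i,\bar u)$ with $\bar u\in Q^{\nu_i}\setminus P^{\nu_i}$. For an embedding $g$ of $\mathcal Q$, let $U_g$ be the vector of labels $U(i,g\bar u)$, indexed by the slots. It is uniformly distributed on a unit cube. A *box* $B$ is a product of subintervals of $[0,1)$, one for each slot. Put
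$$\Phi_B(f)=\frac{|\{g\in X(f):U_g\in B\}|}{|X(f)|}.$$

**Lemma 6.3.** *Let $0<\varepsilon\le1/2$, $\rho_n\le1/2$ and $w=\min_jw_n(v_j,\mathcal S_j,\varepsilon/(2k))$. Then*
$$\Pr\big(|\Phi_B(f)-\mathrm{vol}(B)|\ge2\varepsilon\big)\le2e^{-\varepsilon w/(2k)}.$$

**Proof.** Put $\beta=\mathrm{vol}(B)$ and $d=\lceil w/k\rceil$. Choose $g_1,\dots,g_d\in X(f)$ uniformly, independently of each other and of the labels. Call an index $t$ *fresh* if $g_t$ shares no top vertex with any of $g_1,\dots,g_{t-1}$.

These earlier embeddings have at most $(d-1)k<w$ top vertices. So those top vertices have $\mu_{v_j,\mathcal S_j}$-measure less than $\varepsilon/(2k)$ for each $j$. By Lemma 6.2, given $g_1,\dots,g_{t-1}$, the index $t$ fails to be fresh with probability at most $\varepsilon$.

For distinct fresh indices $t,t'$, the set $g_t(Q\setminus P)$ is disjoint from $g_{t'}(Q)$. Every slot contains a vertex of $Q\setminus P$. Hence the vectors $U_{g_t}$ with $t$ fresh use disjoint sets of labels, and are independent given $g_1,\dots,g_d$. It follows that
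$$
\mathbb E\,\Phi_B(f)^d=\Pr(U_{g_1},\dots,U_{g_d}\in B)\le\mathbb E\prod_{t\text{ fresh}}\beta\le(\beta+\varepsilon)^d,
$$
where the last step is by successive conditioning. Since $\beta+2\varepsilon\le2$, Markov's inequality gives
$$
\Pr\big(\Phi_B(f)\ge\beta+2\varepsilon\big)\le\Big(\frac{\beta+\varepsilon}{\beta+2\varepsilon}\Big)^d\le e^{-\varepsilon d/2}.
$$
The same argument for the complement of $B$ bounds the lower tail. ∎

We identify $f$ with the tuple of its values.

**Proposition 6.4.** *For every box $B$, the family $|\Phi_B(f)-\mathrm{vol}(B)|$ is null.*

**Proof.** In the pointwise case this is immediate from Lemma 6.3. In the uniform case with $\kappa=2$, sum the bound of that lemma over the at most $|T_n|^{|P|}$ embeddings $f$ and use $(\mathrm D_2^r)$.

There remains the uniform case with $\kappa=1$. Each slot now belongs to a single vertex, so $B=\prod_jB_j$, where $B_j$ concerns the slots in $\mathcal S_j$. For $v$ on the level of the parent of $u_j$, let $\Phi_j(v)$ be the proportion of copies in $X_j(v)$ whose labels lie in $B_j$. By Lemma 6.2,
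$$\Big|\Phi_B(f)-\prod_j\Phi_j(v_j)\Big|\le\rho_n .$$
Apply Lemma 6.3 with $P$ replaced by the path from the root to the parent of $u_j$, and $Q$ by this path together with $S_j$. An embedding of the path is determined by its endpoint $v$. Therefore
$$
\Pr\Big(\max_v|\Phi_j(v)-\mathrm{vol}(B_j)|\ge2\varepsilon\Big)\le2\sum_ve^{-\varepsilon\,w_n(v,\mathcal S_j,\varepsilon/2)/2},
$$
which tends to 0 by Lemma 5.2(iii). Since $\mathrm{vol}(B)=\prod_j\mathrm{vol}(B_j)$, the proposition follows. ∎

### 6.2. Convergence and balance

Fix $j\in\{0,\dots,s\}$ for the rest of this section.

**Assumption 6.5 (Induction hypothesis).** For each $1\le i\le j$ there is a closure-basic formula $\psi_i$ over $\sigma_{i-1}$ with $\theta_i\approx\psi_i$.

Put $Z_i=|\theta_i-\psi_i|$. Let $\mathcal Q$ be a $\sigma_j$-structure expanding a tree of height at most $h$, and let $P\subseteq Q$ be closed or empty. Define slots as before, and let $\Lambda$ be the set of slots $(i,\bar u)$ with $i\le j$. For such a slot let $t_{i,\bar u}=\mathcal Q(\psi_i(\bar u))$, and put
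$$
J_{i,\bar u}=\begin{cases}[0,t_{i,\bar u})&\text{if }\mathcal Q\models R_i(\bar u),\\ [t_{i,\bar u},1)&\text{otherwise.}\end{cases}
$$
Let $B$ be the box with these sides, and with side $[0,1)$ at every other slot.

**Lemma 6.6.** *Let $g:Q\to T_n$ be an embedding whose restriction to $P$ preserves all $\sigma_j$-literals. For every $\eta>0$,*
$$
\big|\mathbf 1[g\text{ is a }\sigma_j\text{-embedding}]-\mathbf 1[U_g\in B]\big|
\le\sum_{(i,\bar u)\in\Lambda}\Big(\frac{Z_i(g\bar u)}{\eta}+\mathbf 1\big[|U(i,g\bar u)-t_{i,\bar u}|\le\eta\big]\Big).
$$

**Proof.** We may assume that the right side is less than 1. Then $Z_i(g\bar u)<\eta$ and $|U(i,g\bar u)-t_{i,\bar u}|>\eta$ for all slots in $\Lambda$.

Suppose that $g$ is a $\sigma_{i-1}$-embedding, where $1\le i\le j$. Its image is closed, so $\psi_i(g\bar u)=t_{i,\bar u}$. By (6.1) and the two inequalities, $R_i(g\bar u)$ holds if and only if $U(i,g\bar u)<t_{i,\bar u}$, for every slot $(i,\bar u)$. Thus $g$ is a $\sigma_i$-embedding if and only if $U(i,g\bar u)\in J_{i,\bar u}$ for all these slots. Induction on $i$ shows that the left side is 0. ∎

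**Proposition 6.7.** *Consider complete closure types over $\sigma_j$ of height at most $h$.*

(i) *(Convergence.) For each such $q(\bar x)$, the probability $\mathbb P_n(\mathcal A\models q(\bar a))$ converges to a constant, uniformly over the tuples satisfying $q_\tau$.*

(ii) *(Balance.) For each such $p(\bar x,\bar y)$ of rank at most $r$, there is $\beta(p)\in[0,1]$ such that the following family is null:*
$$
\mathrm{dev}_p(\bar a)=\mathbf 1[\mathcal A\models(p{\restriction}\bar x)(\bar a)]\cdot\Big|\frac{|p(\bar a,\mathcal A)|}{|p_\tau(\bar a,\mathcal T_n)|}-\beta(p)\Big|.
$$

**Proof.** (i) Let $\mathcal Q$ be the structure described by $q$, and let $P=\emptyset$. A tuple $\bar a$ satisfying $q_\tau$ determines a unique embedding $g$ with $\bar x\mapsto\bar a$. The tuple satisfies $q$ exactly when $g$ is a $\sigma_j$-embedding. Taking expectations in Lemma 6.6 gives, uniformly in $\bar a$,
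$$|\mathbb P_n(\mathcal A\models q(\bar a))-\mathrm{vol}(B)|\le2\eta|\Lambda|+o(1).$$
Here $\eta>0$ is arbitrary.

(ii) For rank 0 take $\beta(p)=1$; then $\mathrm{dev}_p=0$. Otherwise let $\mathcal Q$ be the structure described by $p$, let $P=\mathrm{cl}(\bar x)$, and put $\beta(p)=\mathrm{vol}(B)$.

Suppose that $\bar a$ satisfies $p{\restriction}\bar x$, and let $f$ be the embedding of $P$ with $\bar x\mapsto\bar a$. The map $g\mapsto g\bar y$ is a bijection from $X(f)$ to $p_\tau(\bar a,\mathcal T_n)$. Under it the $\sigma_j$-embeddings correspond to $p(\bar a,\mathcal A)$.

Average Lemma 6.6 over $g\in X(f)$. The averages of the $Z_i(g\bar u)$ are null by Lemma 5.5(ii). Each event $|U(i,g\bar u)-t_{i,\bar u}|\le\eta$ says that $U_g$ lies in a box of volume at most $2\eta$. Applying Proposition 6.4 to these boxes and to $B$, we bound $\mathrm{dev}_p$ by $2\eta|\Lambda|$ plus a null family. Lemma 5.5(iii) finishes the proof. ∎

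### 6.3. Asymptotic elimination

**Proposition 6.8.** *Under Assumptions 6.1 and 6.5, for every allowed formula $\varphi(\bar x)$ over $\sigma_j$ there is a closure-basic formula $\varphi'(\bar x)$ over $\sigma_j$ with $\varphi\approx\varphi'$.*

**Proof.** We use induction on $\varphi$. Constants, atomic formulas and closure types are functions of the complete closure type. If $\mathsf C$ is a continuous connective and $\varepsilon>0$, then uniform continuity gives $K$ with $|\mathsf C(\bar s)-\mathsf C(\bar t)|\le\varepsilon+K\sum_i|s_i-t_i|$. So Lemma 5.5 handles connectives.

Let $\varphi$ be the aggregation (3.1), with $\varphi_i\approx\varphi_i'$ and $\varphi_i'$ closure-basic. Fix a complete closure type $q(\bar x)$ over $\sigma_j$. It suffices to find a constant $c_q$ such that $q(\bar a)\,|\varphi(\bar a)-c_q|$ is null.

Let $\Gamma_i$ be the set of complete closure types $p(\bar x,\bar y)$ over $\sigma_j$, of height at most $h$, that imply $q\wedge\chi_i$. Put
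$$\gamma_i=\sum_{p\in\Gamma_i}\beta(p),\qquad Y_i(\bar a)=(\chi_i)_\tau(\bar a,\mathcal T_n).$$
If $q(\bar a)$ holds, then $\chi_i(\bar a,\mathcal A)$ is the disjoint union of the sets $p(\bar a,\mathcal A)$ for $p\in\Gamma_i$. Also, $p_\tau(\bar a,\mathcal T_n)=Y_i(\bar a)$ for all these $p$.

*Case 1: some $\Gamma_i$ is empty.* Then $\varphi(\bar a)=0$ whenever $q(\bar a)$ holds. Take $c_q=0$.

*Case 2: no $\Gamma_i$ is empty, but some $\gamma_i$ is 0.* Let $\alpha$ witness the positivity of $\chi_i$. The indicator $q(\bar a)$ is at most the sum of (5.1), taken for $\chi_i$, and $\alpha^{-1}\sum_{p\in\Gamma_i}\mathrm{dev}_p(\bar a)$. So it is null, and again we take $c_q=0$.

*Case 3: all $\gamma_i$ are positive.* Let $\lambda_i$ be the distribution of the value of $\varphi_i'$ on a type $p\in\Gamma_i$ chosen with probability $\beta(p)/\gamma_i$. For $i\in I$ the set $\Gamma_i$ is a singleton, so $\lambda_i$ is a point mass. Put $c_q=F_I(\lambda_1,\dots,\lambda_m)$.

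Let $e_i(\bar a)$ be the maximum of $|\varphi_i(\bar a,\bar b)-\varphi_i'(\bar a,\bar b)|$ over $\bar b\in Y_i(\bar a)$ in the uniform case, and its average in the pointwise case. By Lemma 5.5 and Proposition 6.7, the family
$$\mathrm{err}(\bar a)=\sum_{i=1}^m\Big(e_i(\bar a)+\sum_{p\in\Gamma_i}\mathrm{dev}_p(\bar a)\Big)$$
is null.

**Claim.** For every $\varepsilon>0$ there is $\eta>0$ such that $|\varphi(\bar a)-c_q|\le\varepsilon$ whenever $n\ge1/\eta$, $\mathcal A\in\mathbf W_n$, $\mathcal A\models q(\bar a)$ and $\mathrm{err}(\bar a)<\eta$.

Suppose not. Then there is a sequence of counterexamples along which $n\to\infty$ and $\mathrm{err}(\bar a)\to0$. Consider the inputs of $F$ along this sequence. The $i$th input has length $(\gamma_i+o(1))|Y_i(\bar a)|$. This is eventually 1 if $i\in I$, and it tends to infinity by (6.2) if $i\notin I$.

If we replace each entry $\varphi_i(\bar a,\bar b)$ by $\varphi_i'(\bar a,\bar b)$, the empirical distributions converge to $\lambda_i$. The replacement moves the entries by at most $e_i(\bar a)/(\gamma_i+o(1))=o(1)$ on average. So the original inputs form an $I$-test with limits $\lambda_i$. In the uniform case every entry moves by at most $e_i(\bar a)$, and $\varphi_i'$ has finitely many values, so the test is clustered. In either case the values of $F$ converge to $c_q$. This contradiction proves the claim.

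The claim gives $q(\bar a)|\varphi(\bar a)-c_q|\le\varepsilon+\mathrm{err}(\bar a)/\eta$ for large $n$, and Lemma 5.5(iii) applies. ∎

## 7. Obstructions to elimination and convergence

In this section $\mathbb G$ is the fair network. Choose $R\in\sigma\setminus\tau$ of largest arity. Write $R(y)$ for $R(y,\dots,y)$ and, if $\kappa=2$, write $R(x,y)$ for $R(x,y,\dots,y)$.

Let $\mathcal S$ be a tree of height at most $\Delta-l-1$. Let $\chi_{l,\mathcal S}(x,y,\bar z)$ be the closure type over $\tau$ saying that $x$ is on level $l$, that $y$ is a child of $x$, and that $y\bar z$ lists a copy of $\mathcal S$ at $y$. Its rank over $x$ is $|S|$. Define
$$\xi_{l,\mathcal S}(x)=\mathrm{am}\big(R(y):y\bar z:\chi_{l,\mathcal S}\big).$$
If $v$ is on level $l$ and $\mu_{v,\mathcal S}$ is defined, then
$$\xi_{l,\mathcal S}(v)=\sum_c\mu_{v,\mathcal S}(c)\,R(c).\tag{7.1}$$

**Proposition 7.1.** *Each of the following implies $(\mathrm D_0^r)$.*

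(A) *Every $r$-averaging formula is pointwise equivalent to a closure-basic formula.*

(B) *$\delta_n\to\infty$, and every $r$-averaging formula satisfies the convergence law.*

**Proof.** In both cases, for every $r$-averaging $\varphi$, the expectation $\mathbb E\varphi(\bar a)$ converges to a constant uniformly over the tuples of any given closure type over $\tau$. In case (A) this holds because the expectation of a closure-basic formula depends only on that type.

Let $\mathcal S$ be a single vertex and let $l<\Delta$. On level $l$, the formula $\mathrm{am}(1:y:\chi_{l,\mathcal S})$ has value 0 at leaves and 1 at nonleaves. So either, for all large $n$, all vertices on level $l$ are leaves, or, for all large $n$, none is. The first alternative holds for $l=\Delta$. Let $h$ be the least level for which it holds. Then eventually all leaves are on level $h$.

By Lemma 5.2(ii) it remains to show that $m_n(\mathcal S)\to0$ when $|S|\le r$. Fix a level $l$ and write $\xi=\xi_{l,\mathcal S}$.

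In case (A), let $\psi$ be closure-basic and pointwise equivalent to $\xi$. By (7.1), $\xi(v)$ is independent of the structure on $\mathrm{cl}(v)$, and hence of $\psi(v)$. Therefore
$$
\tfrac14\sum_c\mu_{v,\mathcal S}(c)^2=\mathrm{Var}\,\xi(v)\le\mathbb E(\xi(v)-\psi(v))^2\le\mathbb E|\xi(v)-\psi(v)|,
$$
and the right side tends to 0 uniformly in $v$.

In case (B), for large $n$ the measure $\mu_{v,\mathcal S}$ is defined for all $v$ on level $l$ if $\mathcal S$ has height at most $h-l-1$, and for none otherwise. Assume the former. For each child $c$ of $v$, (7.1) gives
$$\mathbb E\big(R(c)\wedge\xi(v)\big)=\tfrac14\big(1+\mu_{v,\mathcal S}(c)\big).$$
All these pairs $(v,c)$ have the same closure type over $\tau$. So $\mu_{v,\mathcal S}(c)$ converges uniformly to a single constant. A lightest child has measure at most $1/\delta_n$, so the constant is 0. ∎

The next lemma shows that if a summability condition fails, then the deviations fill a whole interval.

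**Lemma 7.2.** *Let $\varepsilon\in(0,1]$ and $\eta>0$. For $n$ in an infinite set $M$, let $\mu_a$, $a\in K_n$, be finitely many probability measures on finite sets. Suppose that all their atoms are at most $m_n$, where $m_n\to0$, and that $\sum_{a\in K_n}2^{-w(\mu_a,\varepsilon)}\ge\eta$. Let $X_a=\sum_c\mu_a(c)\zeta_{a,c}$, where all the $\zeta_{a,c}$ are independent fair bits.*

*Then for every $\gamma>0$, with probability tending to 1 along $M$, every point of $J=[\frac12,\frac12+\frac\varepsilon4]$ is within $\gamma$ of some $X_a$.*

**Proof.** By taking a finite net in $J$, it suffices to treat one point $\frac12+t$ with $0<t\le\varepsilon/4$. Write $w_a=w(\mu_a,\varepsilon)$. Choose $H_a$ of least size with $\mu_a(H_a)\ge2t$. Then $\mu_a(H_a)<2t+m_n$, and $|H_a|\le w_a/2+1$ by Lemma 2.2(ii).

Let $G_a$ be the event that all bits $\zeta_{a,c}$ with $c\in H_a$ are 1, and that $\sum_{c\notin H_a}\mu_a(c)\zeta_{a,c}$ is within $\gamma/2$ of its mean. For large $n$, the event $G_a$ implies $|X_a-\frac12-t|\le\gamma$.

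The sum over $c\notin H_a$ has variance at most $m_n/4$. So Chebyshev's inequality gives $\Pr(G_a)\ge2^{-|H_a|-1}$ for large $n$. Since $w_a\ge\varepsilon/m_n$,
$$
\sum_a\Pr(G_a)\ge\tfrac14\sum_a2^{-w_a/2}\ge\tfrac\eta4\,2^{\varepsilon/(2m_n)}\to\infty.
$$
The events $G_a$ are independent, so one of them occurs with probability tending to 1. ∎

**Proposition 7.3.** *Suppose that $(\mathrm D_0^r)$ holds and $(\mathrm D_\kappa^r)$ fails.*

(i) *Some $r$-averaging formula is not asymptotically equivalent to any closure-basic formula.*

(ii) *If $r\ge\Delta$, then some $r$-tame formula violates the convergence law.*

**Proof.** We first construct an infinite set $M$, a closure type $t(\bar x,x')$ over $\tau$, tuples $\bar v_n$ and an $r$-averaging formula $\xi^*(\bar x,x')$ with the following property, where $K_n=t(\bar v_n,\mathcal T_n)$.

$(*)$ Along $M$ we have $|K_n|\to\infty$. Moreover, there is an interval $J\subseteq[0,1]$ of positive length such that, for each $\gamma>0$, with probability tending to 1 along $M$, every point of $J$ is within $\gamma$ of some $\xi^*(\bar v_n,a)$ with $a\in K_n$.

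*Case $\kappa=1$.* There are $\mathcal S$ with $|S|\le r$, numbers $\varepsilon,\eta>0$, a level $l$ and an infinite $M$ such that
$$\sum_{v\text{ on level }l}2^{-w_n(v,\mathcal S,\varepsilon)}\ge\eta\qquad(n\in M).$$
In particular $\mathcal S$ has height at most $h-l-1$, so $\mu_{v,\mathcal S}$ is eventually defined on the whole level. Let $\bar x$ be empty, let $t$ say that $x'$ is on level $l$, and put $\xi^*=\xi_{l,\mathcal S}(x')$. By $(\mathrm D_0^r)$ the terms of the sum tend to 0 uniformly, so $|K_n|\to\infty$. Different vertices have disjoint sets of children. Hence (7.1) and Lemma 7.2 give $(*)$.

*Case $\kappa=2$.* There are $\mathcal S$ with $|S|\le r$, constants $\varepsilon'$ and $C$, an infinite $M$ and vertices $v_n$ such that $w_n(v_n,\mathcal S,\varepsilon')\le C\ln|T_n|$ for $n\in M$. By Lemma 2.2(ii), some $\varepsilon>0$ satisfies
$$w_n(v_n,\mathcal S,\varepsilon)\le\log_2|T_n|+1\qquad(n\in M).$$
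There are finitely many closure types of pairs. After shrinking $M$, we therefore have one type $t(x,x')$ and $\eta>0$ such that $K_n=t(v_n,\mathcal T_n)$ has size at least $2\eta|T_n|$. This type fixes the level $l$ of $v_n$. Now $|K_n|\to\infty$ and $|K_n|\,2^{-w_n(v_n,\mathcal S,\varepsilon)}\ge\eta$. So Lemma 7.2 applies to
$$X_a=\sum_c\mu_{v_n,\mathcal S}(c)\,R(a,c),\qquad a\in K_n.$$

Let $\chi^*$ be the conjunction of $t(x,x')$, $\chi_{l,\mathcal S}(x,y,\bar z)$ and $y\notin\mathrm{cl}(x')$. It is a closure type over $\tau$, of rank $|S|$ over $xx'$. Put $\xi^*(x,x')=\mathrm{am}(R(x',y):y\bar z:\chi^*)$. At most one child of $v_n$ belongs to $\mathrm{cl}(a)$, so $|\xi^*(v_n,a)-X_a|\le m_n(\mathcal S)\to0$. This gives $(*)$.

(i) A closure-basic formula takes finitely many values, and some point of $J$ has positive distance from all of them. By $(*)$, that formula is not asymptotically equivalent to $\xi^*$.

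(ii) Choose $n_1<n_2<\cdots$ in $M$ so that the numbers $L_k=|K_{n_k}|$ increase strictly and, for $n=n_k$ and $\gamma=1/k$, the event in $(*)$ has probability at least $1-1/k$.

If $|\bar p|=L_k$ with $k$ even, let $F(\bar p)$ be the Lebesgue measure of the set of points of $[0,1]$ within $1/k$ of an entry of $\bar p$. For all other lengths put $F(\bar p)=0$. Along a clustered $\emptyset$-test, the measured set lies in a shrinking neighbourhood of a finite set, so $F$ tends to 0. Thus $F$ is $\emptyset$-continuous.

The rank of $t$ is between 1 and $\Delta$, so $\varphi(\bar x)=F(\xi^*:x':t)$ is $r$-tame. For odd $k$ we have $\varphi(\bar v_{n_k})=0$. For even $k$, its value is at least the length of $J$ with probability at least $1-1/k$. All the $\bar v_{n_k}$ have the same closure type over $\tau$, so the convergence law fails. ∎

## 8. The main results

Recall that $\sigma\supsetneq\tau$, that $\kappa=1$ if all symbols in $\sigma\setminus\tau$ are unary, and that $\kappa=2$ otherwise.

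**Theorem 8.1.** *Let $\mathbf T$ be any sequence of trees with heights between 1 and $\Delta$, and let $r\in\mathbb N^+\cup\{\infty\}$. The following are equivalent.*

(a) *$\mathbf T$ satisfies $(\mathrm D_\kappa^r)$.*

(b) *For every $r$-tame network, every $r$-tame formula is asymptotically equivalent to a closure-basic formula.*

(c) *For the fair network, every $r$-averaging formula is asymptotically equivalent to a closure-basic formula.*

*These conditions imply the following.*

(d) *For every $r$-tame network, every $r$-tame formula satisfies the convergence law.*

*If $\delta_n\to\infty$ and $r\ge\Delta$, then all four conditions are equivalent.*

**Proof.** Assume (a) and work in the uniform case of Section 6. Assumption 6.5 is vacuous for $j=0$. If it holds for some $j<s$, then Proposition 6.8 applied to $\theta_{j+1}$ shows that it holds for $j+1$. So it holds for $j=s$, and Proposition 6.8 gives (b).

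Let $\psi$ be closure-basic with $\varphi\approx\psi$. By Proposition 6.7(i), the probability of each of the finitely many values of $\psi(\bar a)$ converges, uniformly over each closure type over $\tau$. Since $|\varphi-\psi|$ is pointwise null, (d) follows.

Clearly (b) implies (c). Given (c), Proposition 7.1(A) yields $(\mathrm D_0^r)$, and then Proposition 7.3(i) yields (a). Given (d), $\delta_n\to\infty$ and $r\ge\Delta$, Proposition 7.1(B) yields $(\mathrm D_0^r)$, and then Proposition 7.3(ii) yields (a). ∎

The function $F$ in Proposition 7.3(ii) reacts to a vanishing proportion of its entries. When this is excluded, neither the size of the trees nor the arities matter.

**Theorem 8.2.** *For $\mathbf T$ and $r$ as in Theorem 8.1, the following are equivalent.*

(a) *$\mathbf T$ satisfies $(\mathrm D_0^r)$.*

(b) *For every $r$-robust network, every $r$-robust formula is pointwise equivalent to a closure-basic formula.*

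(c) *$\delta_n\to\infty$ and, for every $r$-robust network, every $r$-robust formula satisfies the convergence law.*

**Proof.** Given (a), we have $\delta_n\to\infty$ by Lemma 5.2. The first two paragraphs of the preceding proof, read in the pointwise case, then give (b) and (c). The converses follow from Proposition 7.1. ∎

For sentences, pointwise and asymptotic equivalence coincide. In both theorems, the closure-basic formula constructed in Section 6 depends on $\mathbf T$ only through $h$. The hypothesis $\delta_n\to\infty$ cannot be omitted from the converses concerning the convergence law, since a constant sequence of two-vertex trees satisfies that law trivially.

The first part of the next corollary extends [10, Corollary 8.2]. The second permits aggregation over the whole domain.

**Corollary 8.3.** (i) *Suppose that $(\mathrm D_\kappa^r)$ holds and every $\theta_R$ is closure-basic. Then the conclusions of Theorem 8.1(b) and (d) also hold for formulas defined like the $r$-tame ones, but with $I$-admissible aggregation functions.*

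(ii) *Let $r=\infty$. The implications from (a) in Theorems 8.1 and 8.2 remain true if, in networks and formulas, any conditioning formula may also be $\top$, counted as having positive rank.*

**Proof.** (i) Take $\psi_i=\theta_i$. The induction in Lemma 6.6 then shows, for all values of the labels, that $g$ is a $\sigma$-embedding exactly when $U_g\in B$. The sides of $B$ are half-open, so $B$ is empty if its volume is 0. Hence types with $\beta(p)=0$ are never realized in a structure produced by (6.1). Restrict the claim in Proposition 6.8 to such structures. The test in its proof is then strictly clustered, so $I$-admissibility suffices.

(ii) Only the aggregation step of Proposition 6.8 changes. Suppose that $\chi_i=\top$ and that $q$ has height at most $h$. Let $t(\bar x,\bar y)$ be the closure type over $\tau$ that extends $q_\tau$ and says that the entries of $\bar y$ are on level $h$, in the subtrees of distinct children of the root outside $\mathrm{cl}(\bar x)$.

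Since $\delta_n\to\infty$, a proportion $1-o(1)$ of the vertices are leaves. The level 1 vertex in the closure of a uniform leaf has distribution $\mu_{\mathrm{root},\mathcal S}$, where $\mathcal S$ is the path with $h$ vertices. The atoms of this measure tend to 0. Thus $t(\bar a,\mathcal T_n)$ contains a proportion $1-o(1)$ of all tuples, uniformly over $\bar a$ satisfying $q_\tau$.

Define $\Gamma_i$, $Y_i$ and $\lambda_i$ using $t$ in place of $\chi_i$, and define $e_i$ using all tuples $\bar b$. The additional entries form a vanishing proportion, so they do not affect the weak limit. In the uniform case they lie within $e_i(\bar a)$ of the finitely many values of $\varphi_i'$, so the test remains clustered. ∎

We now compare the hypotheses with [10, Assumption 6.3]. That assumption requires all leaves to be on level $\Delta$, and every nonleaf to have between $g_1(n)$ and $g_4(n)$ children. For each tree $\mathcal S$ of height at least 1 and all large $n$, every nonroot $a$ with $\mathsf N(a,\mathcal S)>0$ must have at least $g_3(n)$ siblings $b$ with
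$$|\mathsf N(b,\mathcal S)-\mathsf N(a,\mathcal S)|<g_2(n).$$
Here the $g_i$ tend to infinity, $g_4$ is a polynomial, $g_3(n)/\ln n\to\infty$, $g_1-g_3\to\infty$ and $g_2/g_1\to0$.

**Proposition 8.4.** *This assumption implies $(\mathrm D_2^\infty)$. It also implies that, for large $n$, every nonroot nonleaf has at least $g_3(n)$ siblings with exactly as many children as itself.*

**Proof.** Let $\mathcal S$ have height at least 1. Suppose that $\mu_{v,\mathcal S}$ is defined, and let $a$ be a heaviest child of $v$. Choosing copies one vertex at a time gives $\mathsf N(a,\mathcal S)\ge(g_1(n)-|S|)/|\mathrm{Aut}(\mathcal S)|$, which exceeds $2g_2(n)$ for large $n$. So at least $g_3(n)$ siblings have at least half the weight of $a$, and $m_n(\mathcal S)\le2/g_3(n)$. If $\mathcal S$ is a single vertex, then $m_n(\mathcal S)\le1/g_1(n)$. Since $\ln|T_n|=O(\ln n)$, Lemma 2.2(i) gives $(\mathrm D_2^\infty)$.

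For the second statement, let $\mathcal S$ be a root with two children. If $d>d'\ge g_1(n)$, then $\binom d2-\binom{d'}2\ge g_1(n)>g_2(n)$ for large $n$. ∎

Thus Theorem 8.1 contains [10, Theorem 8.1]. The conditions become particularly simple when the numbers of children on each level are comparable.

**Corollary 8.5.** *Suppose that all leaves are on level $h$, and that each vertex on level $l<h$ has between $d_l$ and $Kd_l$ children, where $K$ is constant and $d_l=d_l(n)\to\infty$. Then, for every $r$:*

(i) *$(\mathrm D_0^r)$ holds.*

(ii) *$(\mathrm D_1^r)$ holds if and only if $\ln(d_0\cdots d_{l-1})=o(d_l)$ for all $1\le l<h$.*

(iii) *$(\mathrm D_2^r)$ holds if and only if $\ln(d_0\cdots d_{h-1})=o(d_l)$ for all $0\le l<h$.*

**Proof.** When a copy of $\mathcal S$ is built one vertex at a time, a child of a vertex on level $l$ can be chosen in between $d_l-|S|$ and $Kd_l$ ways. So for large $n$ the weights of siblings differ by a factor of at most $(2K)^{|S|}$. By Lemma 2.2(i),
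$$\varepsilon(2K)^{-|S|}d_l\le w_n(v,\mathcal S,\varepsilon)\le\varepsilon Kd_l+1$$
for every $v$ on level $l$ for which $\mu_{v,\mathcal S}$ is defined. Level $l$ has between $d_0\cdots d_{l-1}$ and $K^ld_0\cdots d_{l-1}$ vertices. Substituting these bounds in Definition 5.1, where $\varepsilon$ is arbitrary, gives all three statements. ∎

**Example 8.6.** All trees below have height 2, and $n\ge2$.

(i) Let the root have $n$ children, the $i$th of which has $n+i$ children. Then $(\mathrm D_2^\infty)$ holds. The assumption of [10] fails, by Proposition 8.4.

(ii) Let each vertex on level $l$ have exactly $d_l$ children. For $(d_0,d_1)=(n,2^n)$, condition $(\mathrm D_1^\infty)$ holds and $(\mathrm D_2^1)$ fails. So elimination holds with any number of unary random relations, and fails as soon as a binary one is added. For $(d_0,d_1)=(n,\lceil\ln n\rceil)$, condition $(\mathrm D_0^\infty)$ holds and $(\mathrm D_1^1)$ fails.

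(iii) Fix a finite $r$. Let the root have $n^r$ children, one with $n^2$ children and the others with $n$. For a star with $k<r$ leaves, the exceptional child has measure $O(n^{k-r})$. Hence $m_n(\mathcal S)=O(1/n)$ whenever $|S|\le r$, and $(\mathrm D_2^r)$ holds. For the star with $r$ leaves, that measure tends to $1/2$, so $(\mathrm D_0^{r+1})$ fails. Each increase in rank therefore gives a strictly stronger condition.

**Remark 8.7.** Corollaries 8.4 and 8.6 of [10] assert elimination for aggregations of rank at most 1. Their only assumptions on the trees are that all leaves are on level $\Delta$, that $\delta_n\to\infty$, and that the numbers of children are polynomially bounded. The trees with $(d_0,d_1)=(n,\lceil\ln n\rceil)$ meet these assumptions. Yet elimination fails for them, already for the fair network and a 1-averaging formula, by Theorem 8.1.

The exact additional hypothesis is $(\mathrm D_\kappa^1)$. For $\kappa=2$ it says that $\delta_n/\ln|T_n|\to\infty$. For $\kappa=1$ it says that $\sum_ve^{-c\,d(v)}\to0$ for every $c>0$, where $v$ ranges over the nonleaves and $d(v)$ is the number of children of $v$. For 1-robust networks and formulas, Theorem 8.2 shows that the convergence law does hold under the original assumptions, even without the polynomial bound.

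## References

[1] S. Adam-Day, M. Benedikt, A. Larrauri, Convergence laws for extensions of first-order logic with averaging, arXiv:2504.14270.

[2] M. Benedikt, M. Zhukovskii, A logical approach to concentration, arXiv:2602.17752.

[3] R. Fagin, Probabilities on finite models, *The Journal of Symbolic Logic*, Vol. 41 (1976) 50–58.

[4] Y. Glebskii, D. Kogan, M. Liogon'kii, V. Talanov, Range and degree of realizability of formulas in the restricted predicate calculus, *Cybernetics*, Vol. 5 (1969) 142–154.

[5] R. Impagliazzo, V. Kabanets, Constructive proofs of concentration bounds, *APPROX/RANDOM 2010*, Lecture Notes in Computer Science 6302, Springer (2010) 617–631.

[6] M. Jaeger, Convergence results for relational Bayesian networks, *Proceedings of the 13th Annual IEEE Symposium on Logic in Computer Science* (1998) 44–55.

[7] S. Janson, K. Oleszkiewicz, A. Ruciński, Upper tails for subgraph counts in random graphs, *Israel Journal of Mathematics*, Vol. 142 (2004) 61–92.

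[8] V. Koponen, Random expansions of finite structures with bounded degree, arXiv:2401.04802.

[9] V. Koponen, A convergence law for continuous logic and continuous structures with finite domains, arXiv:2504.08923.

[10] V. Koponen, Y. Tousinejad, Random expansions of trees with bounded height, *Theoretical Computer Science*, Vol. 1040 (2025) 115201. Statements and numbering refer to arXiv:2410.11775, version dated 29 March 2025.

[11] V. Koponen, F. Weitkämper, Asymptotic elimination of partially continuous aggregation functions in directed graphical models, *Information and Computation*, Vol. 293 (2023) 105061.

[12] V. Koponen, F. Weitkämper, A general approach to asymptotic elimination of aggregation functions and generalized quantifiers, arXiv:2304.07865.

[13] J. F. Lynch, Almost sure theories, *Annals of Mathematical Logic*, Vol. 18 (1980) 91–135.

[14] S. J. Montgomery-Smith, The distribution of Rademacher sums, *Proceedings of the American Mathematical Society*, Vol. 109 (1990) 517–522.
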